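# The Cost of Removing Directions and Weights from Influence Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An influence game describes a simple game by a network of agents who follow deterministic linear thresholds. We ask how many agents are needed when the network loses its directions or its weights. We show that every unweighted influence game with $M$ agents has an unweighted representation on an undirected graph with $O(M^{3/2})$ agents, and that some games need $\Omega(M^{3/2}/\log^{15}M)$. Next we show that every weighted voting game with $n$ players is an unweighted influence game on a directed graph with $O(n\log^8 n)$ agents, which is optimal up to the polylogarithmic factor. Finally, removing the weights from an arbitrary influence game takes between $\Omega(M^{3/2})$ and $O(M^2\log^8M)$ agents in the worst case. The hard games and the near-linear representations are obtained by existence arguments.

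**Keywords:** Influence games, Weighted games, Linear threshold model, Monotone circuits, Lower bounds

## 1 Introduction

A group can bring about a collective decision by persuading others to join it. In the linear threshold model [10], an agent is persuaded once enough of the agents who influence it have been. Molinero, Riquelme and Serna [13] turned this process into a voting system, the *influence game*, in which a team wins when it eventually persuades a prescribed number of agents. They proved that every simple game has such a representation, so the natural measure of a representation is its number of agents.

Three kinds of network appear in [13]: weighted directed, unweighted directed, and unweighted undirected. The representation theorems there are stated for directed graphs, with the remark that they carry over to undirected ones. For weights, Theorem 3 of [13] turns a weighted game $[q;w_1,\dots,w_n]$ into an unweighted influence game with $O(n+\sum_i w_i)$ agents, a number that can be exponential in $n$. We determine, up to polylogarithmic factors, how cheap these two translations can be made.

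Both can be made polynomial by known methods. Work on target set selection replaces each directed edge by an undirected gadget of constant size (see [6,3]), which turns $M$ agents into $O(M^2)$. Symmetric Hopfield nets simulate convergent asymmetric nets with linear overhead [16], but they use large weights of both signs. Beimel and Weinreb [4] gave polynomial-size monotone circuits for weighted games. Adding the weights with unary carries, as in [4,2], takes $O(n^2\log n)$ agents, the best bound known to us. Other simulations of weighted threshold gates aim at small depth and count wires [9,7].

Our first result is that removing directions from an unweighted game has exponent exactly $3/2$. The lower bound holds against every unweighted undirected network with the same winning teams, whatever its auxiliary agents do. The hard game is a set cover game, like the one in [13, Theorem 6], in which each set is owned jointly by two players. The proof is in the spirit of Razborov's approximation method [15] and of the lower bounds for Boolean sums [12]. The new ingredient is that an agent of an undirected network feels pressure from everyone it influences, and this limits how many agents it can usefully influence.

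Our second result reduces the pseudo-polynomial bound of [13, Theorem 3] to $O(n\log^8n)$. The proof uses the truncation method of Lyubarskii and Vershynin [11], randomized Hadamard transforms [1], and the pseudo-complements of Berkowitz [5] and Dunne [8]. Table 1 collects the bounds.

| Given | Unweighted target | Earlier upper bound | Upper bound | Lower bound |
|---|---|---|---|---|
| Unweighted influence game, $M$ agents | undirected | $O(M^2)$ | $\mathbf{O(M^{3/2})}$ | $\mathbf{\Omega(M^{3/2}/\log^{15}M)}$ |
| Weighted game, $n$ players | directed | $O(n^2\log n)$ | $\mathbf{O(n\log^8n)}$ | $n$ |
| Weighted influence game, $M$ agents | directed | $O(M^3\log M)$ | $\mathbf{O(M^2\log^8M)}$ | $\mathbf{\Omega(M^{3/2})}$ |

*Table 1. Worst-case number of agents. Bounds proved here are in bold.*

## 2 Definitions and Preliminaries

We use the terminology of [13]. Graphs have no loops or parallel edges, and $[k]=\{1,\dots,k\}$.

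**Definition 1.** An *influence graph* is a directed graph whose vertices are called *agents*, with weights $w(u,v)\in\mathbb N$ on the edges and *labels* $f(v)\in\mathbb N$ on the agents. For a set $X$ of agents, let $F_0(X)=X$ and
$$F_\tau(X)=F_{\tau-1}(X)\cup\Big\{v:\sum_{u\in F_{\tau-1}(X)}w(u,v)\ge f(v)\Big\},$$
where missing edges have weight $0$. The union of these sets is $F(X)$. The agents of $F_\tau(X)\setminus F_{\tau-1}(X)$ *fire* at step $\tau$.

The graph is *unweighted* if all edges have weight $1$, and *undirected* if every edge acts in both directions.

**Definition 2.** An *influence game* consists of an influence graph, a set $N$ of agents called *players*, and a quota $q$. A team $X\subseteq N$ *wins* if $|F(X)|\ge q$. It *represents* the simple game with the same players and winning teams. In the *weighted game* $[q;w_1,\dots,w_n]$, where $w_i\ge0$, a team $X$ wins if $\sum_{i\in X}w_i\ge q$.

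We say that an agent $o$ *decides* a game if the winning teams are those with $o\in F(X)$. Quotas and deciding agents are interchangeable.

**Lemma 1.** *An influence game with $M$ agents is decided by an agent of an influence graph with $M+1$ agents. A game decided in an influence graph with $M$ agents is represented by an influence game with $2M$ agents. Both conversions preserve being unweighted and being undirected.*

*Proof.* For the first claim, add an agent $o$ with label $q$ and an edge from every old agent. For the second, attach to $o$ a set of $M$ new agents with label $1$, and take quota $M+1$. The new edges have weight $1$, and neither change affects the old agents before $o$ is active. ∎

## 3 Games on Undirected Graphs

All graphs in this section are unweighted. We begin with the upper bound, which shares one gadget among all the edges leaving an agent.

**Theorem 1.** *An unweighted influence game with $M$ agents and $m$ edges has an unweighted undirected representation with $O(M+\sqrt{Mm})=O(M^{3/2})$ agents.*

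*Proof.* By Lemma 1 we may work with a deciding agent. For an agent $v$ of out-degree $d_v$, let $s=\lceil\sqrt{d_v}\rceil$. Create $s+1$ *buffers* with label $1$ and $s$ *copies* with label $s+1$. Join each buffer to $v$ and to all the copies. Delete the edges leaving $v$, and join each former out-neighbor to one copy, assigning at most $s$ out-neighbors to each copy.

If $v$ is active, its buffers and copies fire. So every $v\in F(X)$ becomes active together with its gadget. Nothing else fires from that set. Indeed, an agent $v\notin F(X)$ sees fewer than $f(v)$ active neighbors, its buffers see none, and its copies see at most $s$. The bound on $\sum_v O(1+\sqrt{d_v})$ follows from Cauchy–Schwarz. ∎

### 3.1 A Hard Game

Let $k$ be sufficiently large, and put $\ell=\lceil\log_2k\rceil$ and $t=\ell^3$. There are $2k$ players, grouped into *pairs* $i\in[k]$, and there are *committees* $j\in[k]$. Pair $i$ sits on the committees in a set $C_i\subseteq[k]$. In the game $\Gamma(C)$, a team wins if every committee has a pair both of whose players belong to the team.

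This game has an unweighted directed representation with at most $8k+2$ agents. Use one agent with label $2$ per pair, one with label $1$ per committee, and a deciding agent with label $k$, and apply Lemma 1.

Call pair $i$ *heavy* for a set $T$ of committees if $|C_i\cap T|\ge\ell$.

**Lemma 2.** *The sets $C_i$ can be chosen so that:*

- **(C1)** *every committee lies in at least $k/(2t)$ of them, and each has size at most $k/4$;*
- **(C2)** *for every $T$ with $|T|\le8t$, fewer than $8t$ pairs are heavy for $T$.*

*Proof.* Put each $j$ in each $C_i$ independently with probability $1/t$. Chernoff's bound gives (C1) with probability $1-o(1)$. For (C2) it suffices to consider $|T|=8t$. A pair is then heavy with probability at most $8^\ell/\ell!\le k^{-3}$. Hence (C2) fails with probability at most $k^{8t}k^{8t}k^{-24t}=o(1)$. ∎

**Theorem 2.** *For large $k$ and sets $C_i$ as in Lemma 2, every unweighted influence game on an undirected graph that represents $\Gamma(C)$ has $\Omega(k^{3/2}/\log^{15}k)$ agents.*

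The proof takes the rest of the section. By Lemma 1, suppose for a contradiction that an agent $o$ decides $\Gamma(C)$ in an undirected graph with $M$ agents, where $2k\le M\le k^{3/2}/\ell^{15}$. Set
$$b=\lceil\ell^8M/k\rceil,\qquad a=8t\ell b,\qquad B=8a=O(\ell^{12}M/k).$$

We shall build sets $R_i\subseteq C_i$ that record, informally, the committees to which the network can report that pair $i$ is present. These sets will be small on average. We then find a winning team whose influence is confined by them and does not reach $o$.

### 3.2 Dependence on Committees

Fix a committee $j$. Draw a team $Y$ by taking one player, uniformly and independently, from each pair that sits on $j$, and both players from every other pair. Every such team loses.

We discard some of these teams. Whenever, for some agent $u$, the remaining teams with $u\notin F(Y)$ have positive probability less than $1/(2M)$, discard them. Probabilities always refer to the original distribution. Each agent causes at most one such step, so some teams remain.

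Say that $u$ *depends on* $j$ if $u\notin F(Y)$ for some remaining team $Y$. The remaining teams with this property then have probability at least $1/(2M)$. Let $D_u$ be the set of committees on which $u$ depends. We have $D_o=[k]$, and $D_u\subseteq C_i$ if $u$ is a player of pair $i$.

**Lemma 3.** *Let $u$ fire at step $\tau$ from a team $X$, let $A=F_{\tau-1}(X)$, and let $j\in D_u$. Suppose that at most $a$ agents of $A$ depend on $j$. Then:*

1. *some neighbor of $u$ in $A$ depends on $j$;*
2. *fewer than $a$ neighbors of $u$ lie outside $A$ and do not depend on $j$;*
3. *fewer than $B$ neighbors of $u$ are players that depend on $j$.*

*Proof.* Let $S$ be the neighborhood of $u$, and let $Y$ be any remaining team for $j$ with $u\notin F(Y)$. Since $|S\cap A|\ge f(u)>|S\cap F(Y)|$,
$$|(S\cap F(Y))\setminus A|<|(S\cap A)\setminus F(Y)|\le a.\tag{1}$$
The last inequality holds because agents outside $F(Y)$ depend on $j$. Parts 1 and 2 follow.

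Let $Z$ be the set of neighbors in part 3, and suppose $|Z|\ge B$. For a random $Y$, the variable $|Z\cap Y|$ has mean $|Z|/2$ and is a constant plus a sum of at most $|Z|$ independent bits. By Hoeffding's inequality it is below $|Z|/4$ with probability at most $e^{-|Z|/8}<1/(2M)$. So we can choose $Y$ in (1) with $|Z\cap Y|\ge2a$. At most $a$ of these players lie in $A$, contradicting (1). ∎

### 3.3 The Recording Procedure

Start with $W=[k]$ and with every $R_i$ empty. The set $W$ will shrink and the sets $R_i$ will grow. Write $W_u=D_u\cap W$. The following terms refer to the current state.

- An agent $u$ is *small* if $|W_u|<2t$, and *large* otherwise.
- Pair $i$ is a *tag* of $u$ if $u$ is large and $|W_u\setminus C_i|<t$. A pair is *saturated* once more than $b$ agents have had it as a tag.
- A committee $j\in W_u$ is *exposed* at $u$ if $u$ is small, or if $j\notin C_{i'}$ for some unsaturated tag $i'$ of $u$.
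- An agent $u$ is *loose* for a set $T$ if $|D_u\cap T|\le|T|/2$.
- For an agent $p$ and a pair $i$, we call $(p,i)$ *blocked* if there are a set $T\subseteq W_p\setminus R_i$ of size $8t$, distinct neighbors $u_1,\dots,u_B$ of $p$ that are loose for $T$, and distinct committees $j_s\in W_{u_s}\setminus R_i$ for $s\in[B]$.

A committee $j\in C_i\setminus R_i$ may be added to $R_i$ in three situations.

- **(R1)** Some agent $p$ that has tag $i$, or is a player of pair $i$, satisfies $j\in W_p$ and $|W_p\setminus R_i|<8t$.
- **(R2)** Some agent $p$ with tag $i$ satisfies $|W_p\setminus R_i|\ge8t$, $(p,i)$ is not blocked, and $j$ is exposed at a neighbor $u$ of $p$.
- **(R3)** The committee $j$ is exposed at an agent $u$, fewer than $B$ neighbors of $u$ are players depending on $j$, and one of those players belongs to pair $i$.

In addition, a committee lying in more than $k/\ell^8$ of the sets $R_i$ may be deleted from $W$. Perform these operations one at a time, in any order, until none applies.

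**Lemma 4.** *Each agent has fewer than $8t$ different tags during the procedure. At the end, $|W|\ge k/2$.*

*Proof.* At the last moment when $u$ is large, choose $2t$ elements of $W_u$. Every tag that $u$ ever had sits on more than $t$ of them, so (C2) gives the first claim. As $W$ only shrinks, at most $2t+8t\cdot t\le10t^2$ committees are ever exposed at a given agent.

At most $8tM$ choices of $(p,i)$ occur in (R1) and (R2). Each accounts for fewer than $8t$ uses of (R1). Rule (R3) is used at most $10t^2BM$ times.

Now fix $(p,i)$ and consider its uses of (R2). Just before the last one, choose $T\subseteq W_p\setminus R_i$ of size $8t$. This inclusion also held at all earlier moments. When a neighbor $u$ was used, either it was small, so that $|D_u\cap T|<2t$, or it had an unsaturated tag $i'$, so that $|D_u\cap T|<t+|C_{i'}\cap T|$. Thus $u$ is loose for $T$ unless $i'$ is heavy for $T$. There are fewer than $8t$ heavy pairs, and each is an unsaturated tag of at most $b$ agents in total. So fewer than $8tb\le B$ of the neighbors used are not loose.

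Suppose that $B$ distinct loose neighbors were used, and pick for each a committee added through it. These committees are distinct. At the first use of (R2) for $(p,i)$, all of them were still in $W\setminus R_i$. Then $(p,i)$ was blocked at that moment, which is impossible. Hence fewer than $2B$ neighbors were used, and $(p,i)$ accounts for at most $20t^2B$ uses of (R2).

Altogether,
$$\sum_i|R_i|=O(t^3BM)=O(\ell^{21}M^2/k)=O(k^2/\ell^9).$$
Therefore only $O(k/\ell)$ committees are deleted. ∎

### 3.4 A Winning Team That Fails

From now on all terms refer to the final state. Fix the following *test sets*, all contained in $W$.

- For every large $u$, take $T_u\subseteq W_u$ of size $t$. For every pair $i$ that is heavy for $T_u$ and is not a tag of $u$, also take $T_{u,i}\subseteq W_u\setminus C_i$ of size $t$. These are the test sets *of $u$*.
- For every blocked $(p,i)$ such that $i$ is a tag of $p$, fix data that witness the blocking. Take its set $T$, and partition $\{j_1,\dots,j_B\}$ into $B/t$ sets of size $t$. These are the test sets *of $(p,i)$*.

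Distinct pairs $i,i'$ *conflict* if they are tags of a common agent, or if $i'$ is heavy for some $T_{u,i}$ or for a test set of some $(p,i)$. There are $O(BM)\le k^2$ test sets. By (C2) and Lemma 4, there are $O(tBM)=O(k^2/\ell^{15})$ conflicts.

**Lemma 5.** *There is a set $I$ of pairs with the following properties.*

- **(I1)** *The pairs of $I$ cover all committees, $|I|\le8t\ell$, and $I$ contains no saturated pair and no two conflicting pairs.*
- **(I2)** *For every test set $T$, fewer than $\ell$ pairs $i\in I$ have $R_i\cap T\ne\emptyset$.*
- **(I3)** *If $T$ is a test set of $u$, and $u$ has fewer than $B$ large neighbors that are loose for $T$, then fewer than $\ell$ pairs of $I$ are tags of those neighbors.*

*Proof.* Include each pair independently with probability $\rho=4t\ell/k$. By (C1), some committee is uncovered with probability at most $ke^{-2\ell}$. The size bound fails with probability $o(1)$. There are at most $8tM/b\le8k/\ell^5$ saturated pairs, so $I$ contains one with probability $O(1/\ell)$. It contains a conflict with probability $O(\ell^{-7})$.

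Each condition in (I2) concerns a fixed set of at most $8tk/\ell^8$ pairs, and each condition in (I3) concerns at most $8tB$ pairs. Both numbers are at most $1/\rho$. So each condition fails with probability at most $1/\ell!\le k^{-3}$, and a union bound completes the proof. ∎

Let $X$ be the team formed by the pairs in $I$, and let $R=\bigcup_{i\in I}R_i$. By (I1), $X$ wins, and at most $a$ agents have a tag in $I$. By (I2), a test set $T$ satisfies
$$|T\cap R|\le\ell^2\quad\text{whenever }|T\cap R_i|<\ell\text{ for all }i\in I.\tag{2}$$

Call an agent $u$ *explained* if $W_u\subseteq R$, or if $u$ has a tag $i\in I$ with $W_u\subseteq R\cup C_i$.

**Lemma 6.** *A large agent $u$ with no tag in $I$ has a test set $T$ for which no pair of $I$ is heavy. Moreover, $|T\cap R|\le\ell^2$, and $u$ is not explained.*

*Proof.* Take $T_u$, unless some $i\in I$ is heavy for it. In that case take $T_{u,i}$. It misses $C_i$, and no other pair of $I$ is heavy for it because $I$ has no conflict. Now apply (2), and note that $\ell^2<t$. ∎

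**Lemma 7.** *Suppose that $u$ fires at step $\tau$ from $X$ and that all agents of $A=F_{\tau-1}(X)$ are explained. Then Lemma 3 applies to every $j\in W_u\setminus R$. If $T\subseteq W_u$ is nonempty and $|T\cap R|\le|T|/4$, then fewer than $4a$ neighbors of $u$ outside $A$ are loose for $T$.*

*Proof.* An explained agent that depends on $j\in W\setminus R$ has a tag in $I$, and there are at most $a$ such agents. For the second claim, each loose neighbor fails to depend on at least $|T|/4$ committees of $T\setminus R$. By Lemma 3(2), each of those committees is counted in this way by fewer than $a$ neighbors outside $A$. ∎

*Proof of Theorem 2.* By Lemma 4 and (C1), the agent $o$ is large and has no tag. So it is not explained, by Lemma 6. Since $o\in F(X)$, it suffices to prove by induction on $\tau$ that all agents of $F_\tau(X)$ are explained.

Let $u\in X$ belong to pair $i$, so that $W_u\subseteq C_i$. If $u$ is large, then $i$ is a tag of $u$. If $u$ is small, then $W_u\subseteq R_i$, because (R1) does not apply. In both cases $u$ is explained.

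Now suppose that all agents of $A=F_{\tau-1}(X)$ are explained and that an unexplained agent $u$ fires at step $\tau$.

*Case 1: $u$ is small or has a tag $i_0\in I$.* Choose $j\in W_u\setminus R$, taking $j\notin C_{i_0}$ in the second situation. Since $i_0$ is unsaturated, $j$ is exposed at $u$. By Lemma 3(1), some neighbor $p\in A$ depends on $j$.

Suppose first that $p\in X$, say in pair $i\in I$. Then $j\in C_i\setminus R_i$, and Lemma 3(3) shows that (R3) applies, a contradiction.

So $p$ fired at an earlier step. Being explained, it has a tag $i\in I$ with $j\in C_i\setminus R_i$. Neither (R1) nor (R2) applies, so $(p,i)$ is blocked. The test sets of $(p,i)$ miss $R_i$, and no other pair of $I$ is heavy for them. By (2), at most a quarter of each lies in $R$. Thus at least $6a$ of the committees $j_s$ lie outside $R$. At least $5a$ of the corresponding neighbors $u_s$ have no tag in $I$. These neighbors are unexplained, so they were inactive when $p$ fired. They are loose for the blocking set $T$, which contradicts Lemma 7 for $p$. This is where we use that the graph is undirected: the agents influenced by $p$ are also those that influence $p$.

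*Case 2: $u$ is large and has no tag in $I$.* Take $T$ from Lemma 6. Suppose that $u$ had $B$ large neighbors loose for $T$. At least $B-a$ of them would have no tag in $I$ and hence, by Lemma 6, would lie outside $A$. This contradicts Lemma 7.

So (I3) applies, and fewer than $\ell$ pairs of $I$ are tags of large loose neighbors of $u$. Together they sit on at most $\ell^2$ committees of $T$. Since $2\ell^2<t$, there is $j\in T\setminus R$ on which none of them sits.

By Lemma 3(1), some neighbor $p\in A$ depends on $j$. It has a tag $i\in I$ with $j\in C_i$ and $W_p\subseteq R\cup C_i$. In particular $p$ is large, and by the choice of $j$ it is not loose for $T$. But $i$ is not heavy for $T$, so $|D_p\cap T|\le\ell^2+\ell\le t/2$, a contradiction. ∎

## 4 Games on Unweighted Graphs

We return to directed graphs, and the notation of Section 3 is no longer in force. Teams are identified with vectors $x\in\{0,1\}^n$, and $[P]$ is the truth value of a statement $P$. The Euclidean and operator norms are both written $\|\cdot\|$.

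A *circuit* is acyclic and has no parallel wires. Its gates are negations, constants, and tests of whether at least a given number of predecessors equal $1$. Its *size* is its number of inputs and gates. A circuit without negations is *monotone*, and it is an unweighted influence graph whose inputs are the players. We use three standard facts.

- Integers of $\lambda$ bits can be added and compared with $O(\lambda)$ gates. Multiplying a vector by the Sylvester–Hadamard matrix $H$ of order $s$ takes $O(s\log s)$ additions and subtractions.
- A *signed sum* is a sum of distinct nodes with coefficients $\pm1$. Once each of these nodes has its own negation, one gate compares a signed sum with a constant.
- A circuit of size $S$ has a *double-rail* version, which is a monotone circuit of size $2S$ with inputs $x,\bar x$. When $\bar x=1-x$, it computes every original gate and its negation. The nodes for a gate are reachable from $\bar x_i$ only if that gate was reachable from $x_i$.

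### 4.1 Many Sums at Once

Finding a sum of $n$ bits by testing every threshold takes $n$ gates. We show that $n$ such sums can be found with polylogarithmic cost each. The idea is to subtract from all of them an approximation supplied by one shared pool of gates. The next lemma, a form of Kashin's representation (see [11]), keeps the pool small.

**Lemma 8.** *Let $\lambda\ge2$ be an integer and $K=96\lambda$. Let $m\ge c\lambda^2$, where $c$ is a sufficiently large absolute constant. For every power of two $s\le2^{\lambda-1}$ there are diagonal sign matrices $\Delta_1,\dots,\Delta_m$ such that $U=(\Delta_1H\mid\dots\mid\Delta_mH)$ has the following property. For every $v\in\mathbb R^s$, the vector $U^{\mathsf T}v$ is within distance $\sqrt{ms}\,\|v\|/16$ of the cube $K\|v\|\cdot[-1,1]^{ms}$.*

*Proof.* We use Talagrand's inequality [17]: a convex $L$-Lipschitz function of independent uniform signs exceeds its median by more than $r$ with probability at most $4e^{-r^2/(16L^2)}$.

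Choose the diagonal entries at random, and let $\varepsilon=1/(32\sqrt\lambda)$. For $\sigma\in\{0,\pm1\}^s$ with $d\ge1$ nonzero entries, let $\Phi_\sigma$ be the distance from $U^{\mathsf T}\sigma$ to $(3\sqrt d/\varepsilon)[-1,1]^{ms}$. It is a convex $\sqrt s$-Lipschitz function of the diagonal entries. Each coordinate $\xi$ of $U^{\mathsf T}\sigma$ has $\mathbb E\xi^4\le3d^2$ and contributes at most $\varepsilon^2\xi^4/(9d)$ to $\Phi_\sigma^2$. Hence $\mathbb E\Phi_\sigma^2\le\varepsilon^2msd/3$, the median of $\Phi_\sigma$ is at most $\varepsilon\sqrt{msd}$, and
$$\Pr\big(\Phi_\sigma>2\varepsilon\sqrt{msd}\big)\le4e^{-\varepsilon^2md/16}\le4e^{-(\lambda+3)d}.$$
There are at most $2^{\lambda d}$ such vectors for each $d$. So some choice of signs gives $\Phi_\sigma\le2\varepsilon\sqrt{msd}$ for all $\sigma$.

Let $v_1^*\ge\dots\ge v_s^*$ be the absolute values of the entries of $v$, and put $v^*_{s+1}=0$. Write $v=\sum_d(v_d^*-v_{d+1}^*)\sigma_d$, where $\sigma_d$ carries the signs of the $d$ largest entries. By Cauchy–Schwarz,
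$$\sum_d(v_d^*-v_{d+1}^*)\sqrt d=\sum_dv_d^*\big(\sqrt d-\sqrt{d-1}\big)\le\|v\|\sqrt{1+\ln s}\le\sqrt\lambda\,\|v\|.$$
Combining the nearest cube points of the vectors $U^{\mathsf T}\sigma_d$ with the same coefficients proves the claim. ∎

**Lemma 9.** *Let $\lambda\ge2$, let $L\le2^{\lambda-1}$ be a power of two, and let $A$ be an integer matrix with at most $L$ rows and at most $L$ columns. Some circuit of size $O(L\lambda^6)$ computes $Ax\bmod2^\lambda$ in binary for every $0/1$ vector $x$.*

*Proof.* Pad $A$ to order $L$, and take $m=\Theta(\lambda^2)$ in Lemma 8 to be a power of two. We first compute $Sx$ for a sign matrix $S$ with $\|S\|\le4m\sqrt L$.

For $s=L,L/2,\dots,1$ we maintain a decomposition $Sx=p+y$ into integer vectors such that:

- the entries of $p$ are available in binary;
- each entry of $y$ is a signed sum of existing nodes;
- each of the $L/s$ consecutive blocks of $s$ entries of $y$ has norm at most $4ms$.

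For $s=L$, take $p=0$. To pass from $s$ to $s/2$, treat each block separately, and call it $y$ again.

Let $v$ be obtained by rounding each entry of $y$ toward zero to its five leading binary digits. Then $\|v\|\le\|y\|$ and $\|y-v\|\le\|y\|/16$. An entry of $v$ has only $O(\lambda)$ possible values. So it can be found in binary with $O(\lambda)$ gates, by comparing the signed sum with constants.

Compute $\zeta=U^{\mathsf T}v/(ms)$. Clip its entries to $[-4K,4K]$ and round them down, obtaining an integer vector $z$. By Lemma 8,
$$\|\zeta-z\|\le\frac{\|v\|}{16\sqrt{ms}}+\sqrt{ms}.$$
Since $UU^{\mathsf T}$ is $ms$ times the identity, we have $U\zeta=v$ and $\|U\|=\sqrt{ms}$. Therefore
$$\|y-Uz\|\le\|y\|/8+ms\le4m(s/2).$$
Express each entry of $z$ through $8K$ new gates, as
$$z_r=\sum_{g=1}^{4K}\big([z_r\ge g]-[z_r\le-g]\big).$$
As $U$ is a sign matrix, the entries of $y-Uz$ are again signed sums. Replace $y$ by $y-Uz$ and add $Uz$ to $p$. This restores the invariant.

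All numbers have $O(\lambda)$ bits. Over all blocks, one stage uses $O(mL\lambda^2)$ gates for the Hadamard transforms and $O(mLK\lambda)$ for the entries of $z$, which is $O(L\lambda^4)$ in total. When $s=1$, each entry of $y$ has absolute value at most $4m$ and is found with $O(m)$ gates. So $Sx$ costs $O(L\lambda^5)$ gates.

For general $A$, take a uniformly random matrix $A'$ modulo $2^\lambda$ and write $A\equiv(A+A')-A'$. Both $A+A'$ and $A'$ are uniform modulo $2^\lambda$. Each of their $2\lambda$ matrices of binary digits thus has the form $(J+S)/2$, where $J$ is the all-ones matrix and $S$ is a uniform sign matrix. Such matrices satisfy $\mathbb E\|S\|=O(\sqrt L)$ [18, Section 4.4]. By Markov's inequality and the choice of $m$, some $A'$ makes all $2\lambda$ norms at most $4m\sqrt L$. Apply the first part to each of them, compute $Jx$ by counting the input bits, and add up. ∎

### 4.2 Weighted Games

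Lemma 9 uses negations, which an influence graph lacks. We replace the negation of $x_i$ by a monotone test of roughly whether the team would win without player $i$. These pseudo-complements are built from the heaviest players down.

**Theorem 3.** *Every weighted game with $n\ge2$ players is computed by a monotone circuit of size $O(n\log^8n)$. Hence it is represented by an unweighted influence game on a directed graph with $O(n\log^8n)$ agents.*

*Proof.* We may take the quota and weights to be integers with $0\le w_i<2^\mu$, where $\mu=O(n\log n)$ [14]. Players of weight zero are left isolated and ignored. Player $i$ has *level* $e$ if $2^e\le w_i<2^{e+1}$. Let $\nu$ be the least power of two above $n$, and let $\eta_e=2^e/16$.

*Heavy players.* For $-1\le e<\mu$, define
$$P_e=\sum_{w_i\ge2^{e+1}}\lfloor\nu w_i/\eta_e\rfloor\,x_i-\lceil\nu q/\eta_e\rceil .$$
Then $P_{\mu-1}$ is constant, and $x$ wins exactly when $P_{-1}\ge0$. For $e<\mu-1$, let $Q_e=P_e-2P_{e+1}$. Its constant term is $0$ or $1$, and so are its coefficients at levels above $e+1$. Its coefficients at level $e+1$ lie in $[0,64\nu]$, and the others vanish. Thus $0\le Q_e\le Z$, where $Z=64\nu^2$.

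Sort the players by decreasing weight. Those of level above $e$ form a prefix, which splits into dyadic intervals of distinct lengths. For each dyadic interval, compute with Lemma 9 its contributions to all the $Q_e$ whose prefixes use it. A suitable $\lambda=O(\log n)$ makes these values exact. The matrices have $O((n+\mu)\log n)$ rows and columns in total, so all the $Q_e$ together cost $O(n\log^8n)$ gates.

Let $\hat P_e$ be $P_e$ clipped to $[-2Z,2Z]$. Since $0\le Q_e\le Z$, clipping $2\hat P_{e+1}+Q_e$ gives $\hat P_e$. We obtain a circuit of size $O(n\log^8n)$ for all the $\hat P_e$, in which the gates for $\hat P_e$ are reachable only from players of level above $e$.

For $0\le e<\mu$, put
$$h_e=\lfloor P_e/\nu\rfloor,\qquad N_e=\{i:\eta_e/n\le w_i<2^{e+1}\},\qquad \rho_e=32|N_e|+6.$$
Each player lies in $O(\log n)$ of the sets $N_e$. From $\hat P_e$ compute the bits $[h_e\ge-r]$ for $0\le r<\rho_e$. Their sum is $\rho_e$ plus the value of $h_e$ clipped to $[-\rho_e,0]$. Over all $e$, these bits cost $O(n\log^2n)$ gates. Add the output gate $[\hat P_{-1}\ge0]$, and pass to the double-rail version of the whole circuit.

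*Light players.* Fix $e$, and let $\alpha_i=w_i/\eta_e<32$ for $i\in N_e$. Let $d_{i,1},\dots,d_{i,\beta}$ be the first $\beta=\log_2\nu$ fractional binary digits of $\alpha_i$. Define the carries
$$c_\beta=0,\qquad c_{r-1}=\Big\lfloor\tfrac12\Big(c_r+\sum_{i\in N_e}d_{i,r}x_i\Big)\Big\rfloor .$$
Each carry is at most $|N_e|$. The bit $[c_{r-1}\ge g]$ is one gate with threshold $2g$, which reads players and the unary bits of $c_r$. Over all $e$, this takes $O(n\log^2n)$ monotone gates. After making $32$ copies of each input,
$$\Lambda_e=c_0+\sum_{i\in N_e}\lfloor\alpha_i\rfloor x_i$$
is a sum of distinct monotone gates, and $0\le\Lambda_e\le32|N_e|$.

The roundings in $h_e$ lose at most $2$. Omitting the players of weight below $\eta_e/n$, truncating the $\alpha_i$, and rounding down in $c_0$ each lose at most $1$. Hence
$$\frac{w\cdot x-q}{\eta_e}-5\le h_e+\Lambda_e\le\frac{w\cdot x-q}{\eta_e}.\tag{3}$$

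*Pseudo-complements.* For a player $i$ of level $e$, define
$$g_i(x)=\big[\,h_e+\Lambda_e-\lfloor\alpha_i\rfloor x_i\ge-5\,\big].$$
Clipping $h_e$ to $[-\rho_e,0]$ does not change this test, and the subtraction only omits the copies of $x_i$. So one further monotone gate computes $g_i(x)$ when $\bar x=1-x$. Since $\alpha_i\ge16$, inequality (3) gives
$$g_i(x)\ge1-x_i\ \text{ if $x$ wins},\qquad g_i(x)\le1-x_i\ \text{ if $x$ loses}.\tag{4}$$

Now turn each input $\bar x_i$ into a copy of the gate for $g_i$. That gate is reachable from $\bar x_{i'}$ only when $i'$ has a higher level than $i$. The result is therefore an acyclic monotone circuit with inputs $x$ alone.

Suppose that $x$ wins. We claim that $\bar x_i\ge1-x_i$ for all $i$. If this holds at all higher levels, then monotonicity gives $\bar x_i\ge g_i(x)$, and (4) gives the claim for $i$. By monotonicity again, the output is at least its value under the true negations, which is $1$. If $x$ loses, the same argument with reversed inequalities shows that the output is $0$. Lemma 1 supplies the influence game. ∎

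For general influence games the cost of removing weights is not near-linear. The lower bound below uses the counting argument of [13, Theorem 5], which is credited there to Kurz.

**Theorem 4.** *Every influence game with $M$ agents has an unweighted directed representation with $O(M^2\log^8M)$ agents. Some need $\Omega(M^{3/2})$.*

*Proof.* Pass to a deciding agent. The rule of each agent $v$ is a weighted game on its in-neighbors. Replace the edges entering $v$ by the circuit of Theorem 3, let its output feed $v$, and give $v$ label $1$. Every team then activates the same original agents as before.

There are at least $2^{n(n-1)/2}$ threshold functions of $n$ variables [14]. Each comes from a monotone one by negating variables, so there are $2^{\Omega(n^2)}$ weighted games. Take any $n$ of them, $\Gamma_1,\dots,\Gamma_n$, and add players $s_1,\dots,s_n$. Let a team win if, for some $r$, it contains $s_r$ and its original players win $\Gamma_r$. This gives $2^{\Omega(n^3)}$ different games, each with a weighted representation on $O(n)$ agents. At most $2^{O(L^2)}$ games on these players have an unweighted representation with at most $L$ agents. Hence some of them need $L=\Omega(n^{3/2})$. ∎

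## 5 Conclusions

We have determined the exponents of two translations between the forms of representation considered in [13]. Removing directions from an unweighted influence game has exponent $3/2$. Writing a weighted game as an unweighted directed influence game has exponent $1$. We have not tried to optimize the logarithmic factors.

Several questions remain open. The exponent for removing weights from a general influence game lies between $3/2$ and $2$. Theorems 1 and 3 together represent every weighted game on an unweighted undirected graph with $O(n^{3/2}\log^{12}n)$ agents, and we do not know whether a near-linear number suffices there. Finally, it would be useful to have explicit set systems for Theorem 2 and a deterministic polynomial-time construction for Theorem 3.
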